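# Gaussianizing Misspecified, Heavy-Tailed, and Corrupted Regression with Gaussian Covariates over Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Huber regression is known to match the error rates of least squares under Gaussian noise, one estimator at a time. We show that, for Gaussian covariates, there is a general reduction behind this. The responses may be nonlinear in the covariates, skewed, heteroscedastic, of infinite variance, and differently distributed across agents, and an adversary may replace $M$ of the $N$ responses. We require a common best linear predictor, a moment bound $v$ on the conditional Huber loss, and a pilot estimate with squared prediction error at most $v$. The agents clip their residuals and randomize them slightly. In every dimension and for every covariance, each event determined by the pooled Gram matrix then has probability at most $e^{-L}+e^{CL}p$. Here $L$ is any number between $1+M\log(eN/M)$ and $N/C$, and $p$ is the largest probability of the event among Gaussian linear models with the same coefficient vector and variance at most twice the Huber risk plus a prescribed small multiple of $v$. The constant $C$ depends only on that multiple. Thus Gaussian guarantees that are uniform over these variances transfer to the robust setting, with nearly the same leading constants. For arbitrary protocols among $m$ agents, a communication-free version costs a factor $\exp(O(m\log(m/\delta)))$ at confidence $1-\delta$. A factor $\exp(\Omega(m+\log(1/\delta)))$ is necessary if the variance is to be nearly preserved.**

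***Index Terms*—Robust regression, Huber loss, Gaussian equivalence, high-dimensional statistics, distributed estimation, hypercontractivity.**

## I. Introduction

Linear regression with Gaussian covariates and independent Gaussian noise is understood in great detail. Its theory includes exact minimax constants [2], sharp conditions for support recovery [3], [4], and limiting risk formulas [5]. Real responses are often skewed, heavy-tailed, or nonlinear in the covariates, and their distributions vary between sites.

The Huber loss [6] is the usual remedy. With a diverging threshold, it recovers the light-tailed rate for sparse regression without any symmetry of the noise [7], [8]. This has been extended to client-server systems [9]. Xia, Wei, and Zhao [1] extended it to peer-to-peer networks, building on the least-squares analysis in [10]. Each of these works proves one Gaussian guarantee again for one robust estimator, up to constants. This raises the question of whether the agents can convert their data once, so that the whole Gaussian theory applies.

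Equivalences with the Gaussian model are known for particular estimators. Brillinger [11] observed that least squares treats a nonlinear link as noise when the covariates are Gaussian. High-dimensional error bounds of this kind appear in [12], [13]. The closest result to ours is that of Thrampoulidis, Abbasi, and Hassibi [14]. They show that the generalized Lasso has the same limiting error under a single-index model as under a matched linear model, for isotropic covariates with dimension proportional to sample size. Precise asymptotics for dense Huber regression under heteroscedasticity are derived in [15].

Reductions between models have also been studied. Lou, Bresler, and Pananjady [16] transform individual observations between specified families of distributions. Tajdini et al. [17] reduce regression with weak moments to regression with finite variance. Neither produces Gaussian noise from an unknown response distribution that depends on all the covariates.

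This paper gives such a reduction. All of its upper bounds assume Gaussian covariates, a moment bound, and a crude pilot estimate (Assumptions 1 and 2). The contributions are as follows.

- We give a linear-time transformation of the responses, after which the law of the pooled Gram matrix is dominated by its law under Gaussian linear models (Theorem 1). The bound holds for every event, dimension, and covariance, down to exponentially small probabilities. It needs no index structure or smoothness, and it allows infinite variance and adversarial responses.
- We deduce that any procedure that succeeds uniformly over the relevant Gaussian noise levels yields a robust procedure with polynomial overhead (Corollary 1). For isotropic covariates, we illustrate this with leading constants for estimation and support recovery.
- We extend the reduction to arbitrary network protocols, without changing their communication (Theorem 2). When the variance is nearly preserved, the exponent in Theorem 1 is optimal up to a constant, and that in Theorem 2 up to a logarithm (Theorem 3).

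Several ingredients have precedents. Least squares on truncated data or pseudo-responses appears in [18], [19], and random rotations are used for reductions in [20]. Our proof is a Lindeberg replacement argument. Its treatment of spherical averages follows the use of hypercontractivity by Klartag and Regev [21].

Section II describes the model. Section III states the reduction and its consequences, Section IV treats networks, and Section V concludes. The proofs are in the appendices.

*Notation.* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|W\|_{L^k}=(\mathrm E\|W\|^k)^{1/k}$. The unit sphere $\mathbb S^{n-1}$ carries its uniform probability measure. The Gram matrix of a dataset is $\mathbf G(\mathbf X,\mathbf y)=[\mathbf X,\mathbf y]^\top[\mathbf X,\mathbf y]$. The standard normal distribution function is $\Phi$. Unnumbered constants $C,c>0$ may change between occurrences.

## II. Background and Problem Setup

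### A. Background

A network of $m$ agents holds $N$ independent observations $(\mathbf x_j,y_j)\in\mathbb R^d\times\mathbb R$, of which agent $i$ has $n_i$. Write

$$y_j=\mathbf x_j^\top\boldsymbol\theta^\star+\varepsilon_j .$$

The observations need not be identically distributed. After seeing all of them, an adversary may replace at most $M$ responses. We read $M\log(eN/M)$ as zero when $M=0$.

**Definition 1.** The Huber loss is $\ell_\alpha(u)=u^2/2$ for $|u|\le\alpha$, and $\ell_\alpha(u)=\alpha|u|-\alpha^2/2$ otherwise. Its derivative $\psi_\alpha$ clips its argument to $[-\alpha,\alpha]$.

### B. Problem setup

**Assumption 1 (Data generation).** *For the threshold $\alpha$ in use and numbers $\sigma^2\le v$:*

*(i) $\mathbf x_j\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ for every $j$, where $\boldsymbol\Sigma\succ0$ is unknown;*

*(ii) $\mathrm E(\varepsilon_j\mathbf x_j)=\mathbf 0$ for every $j$;*

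*(iii) $\|\mathrm E(2\ell_\alpha(\varepsilon_j)\mid\mathbf x_j)\|_{L^2}\le v$ for every $j$, and $N^{-1}\sum_j\mathrm E\,2\ell_\alpha(\varepsilon_j)\le\sigma^2$.*

Condition (i) is stronger than the sub-Gaussian condition of [1], although it does not restrict the condition number. Conditions (ii) and (iii) are weaker than the noise conditions there.

Since $2\ell_\alpha(u)\le u^2$, condition (iii) holds for every $\alpha$ if it holds with $\varepsilon_j^2$ in place of $2\ell_\alpha(\varepsilon_j)$. We call this the *finite-variance case*. In that case $\sigma^2$ can be the average noise variance.

Condition (ii) says only that $\boldsymbol\theta^\star$ gives the best linear predictor. The conditional mean of $\varepsilon_j$ need not vanish.

**Assumption 2 (Pilot).** *The agents know a fixed vector $\boldsymbol\theta^0$ with $\|\boldsymbol\Sigma^{1/2}(\boldsymbol\theta^0-\boldsymbol\theta^\star)\|^2\le v$.*

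The pilot need not be consistent. One can take $\boldsymbol\theta^0=\mathbf 0$ when the signal power is at most $v$, or condition on an estimate from held-out data. For example, every i.i.d. model with Gaussian covariates and $|y|\le1$ satisfies both assumptions with $\boldsymbol\theta^0=\mathbf 0$ and $v=6$.

Our benchmark $\mathrm P_\tau$ is the Gaussian linear model with the same $N$, $\boldsymbol\Sigma$, and $\boldsymbol\theta^\star$, independent $\mathcal N(0,\tau^2)$ noise, and no outliers.

### C. Theoretical roadmap

The Gram matrix is unchanged when the samples are mixed by an orthogonal matrix. We overwrite a small pool of residuals with spherical noise. Any other sample can then be mixed with this pool, after which its influence depends, to leading order, only on its correlation with the covariates. This lets us replace the residuals one at a time by clipped linear ones. The total error amounts to a displacement of order $\sqrt{vL}$ of the whole response vector, and a little added noise hides that displacement.

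## III. Statistical Guarantees

Fix $\gamma\in(0,1/10]$. We take $\gamma N$ to be an integer. Otherwise, replace $\gamma$ by $\lfloor\gamma N\rfloor/N$; the constants below can be chosen uniformly over $[\gamma/2,\gamma]$.

> **Algorithm 1** Huber Gaussianization
>
> **Input:** the observed data, $\boldsymbol\theta^0$, $v$, $\gamma$, $\alpha$, and a fixed set $\mathcal P$ of $\gamma N$ indices.
>
> 1. Draw one number $\varsigma^2$ uniformly from $[8v,16v]$, and standard normal variables $w_j,w_j'$, independently of each other and of the observed data.
> 2. Set $r_j=\psi_\alpha(y_j-\mathbf x_j^\top\boldsymbol\theta^0)$ for $j\notin\mathcal P$, and $r_j=\varsigma w_j$ for $j\in\mathcal P$.
>
> **Output:** $\tilde y_j=\mathbf x_j^\top\boldsymbol\theta^0+(r_j+\sqrt{\gamma v}\,w_j')/(1-\gamma)$ for $j=1,\dots,N$.

**Theorem 1 (Reduction to the Gaussian linear model).** *There are constants $C_1,C_2$, depending only on $\gamma$, with the following property. Let*

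$$1+M\log\frac{eN}{M}\le L\le\frac N{C_2},\qquad \alpha=\sqrt{\frac{vN}{C_1L}},\qquad \bar\tau^2=\sigma^2+32\gamma v,$$

*and suppose that Assumptions 1 and 2 hold. Then there is a probability measure $\pi$ on $(0,\bar\tau]$ such that, for every Borel set $\mathcal A$,*

$$\mathrm P\big(\mathbf G(\mathbf X,\tilde{\mathbf y})\in\mathcal A\big)\le e^{-L}+e^{C_2L}\int\mathrm P_\tau\big(\mathbf G(\mathbf X,\mathbf y)\in\mathcal A\big)\,\pi(d\tau).\tag{1}$$

Neither $d$ nor $\boldsymbol\Sigma$ enters the constants, and $\boldsymbol\theta^\star$ need not be sparse. The factor $e^{C_2L}$ does not grow with $N$, even though each transformed sample may remain far from Gaussian.

**Corollary 1 (Transfer of procedures).** *Under the conditions of Theorem 1, consider any randomized procedure and any measurable set of incorrect outputs, which may depend on $(\boldsymbol\theta^\star,\boldsymbol\Sigma)$. Suppose that its error probability under $\mathrm P_\tau$ is at most $e^{-(C_2+1)L}$ for all $\tau\le\bar\tau$. Apply it to $\mathbf Q[\mathbf X,\tilde{\mathbf y}]$, where $\mathbf Q$ is an independent Haar orthogonal matrix. Then its error probability is at most $2e^{-L}$. The rotation can be omitted if the procedure uses only the Gram matrix.*

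In the finite-variance case with $M=0$, the parameter $L$ can diverge arbitrarily slowly. Hence every such guarantee whose Gaussian error probability tends to zero, uniformly in $\tau\le\bar\tau$, also holds after the transformation. Polynomial running time is preserved, including for ill-conditioned covariates.

The next two results apply this to the estimation and selection problems of [1].

**Corollary 2 (Estimation error).** *Under the conditions of Theorem 1, let $\boldsymbol\Sigma=\mathbf I$ and let $\boldsymbol\theta^\star$ be $s$-sparse. Let $\hat{\boldsymbol\theta}$ minimize $\|\tilde{\mathbf y}-\mathbf X\boldsymbol\theta\|$ over $\|\boldsymbol\theta\|_1\le\|\boldsymbol\theta^\star\|_1$. Put*

$$\omega=\sqrt{2s\log(ed/s)}+\sqrt{2(C_2+3)L}.$$

*If $\omega<\sqrt{N-1}$, then with probability at least $1-2e^{-L}$,*

$$\|\hat{\boldsymbol\theta}-\boldsymbol\theta^\star\|\le\bar\tau\,\frac{\omega(\sqrt N+\omega)}{(\sqrt{N-1}-\omega)^2}.$$

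With this oracle radius and $L\ll s\log(ed/s)\ll N$, the squared error is at most $(2+o(1))\bar\tau^2s\log(ed/s)/N$. The constant 2 is the Gaussian minimax constant as $s/d\to0$ [2].

For infinite variance, suppose that $\|\mathrm E(|\varepsilon_j|^p\mid\mathbf x_j)\|_{L^2}\le1$ with $1<p<2$. We may then take $\sigma^2=v=2\alpha^{2-p}$ and $\alpha=(2N/(C_1L))^{1/p}$. The choice $L=s\log(ed/s)\ll N$ gives an error of order $(s\log(ed/s)/N)^{1-1/p}$. For comparison, the bound in [8], which allows more general designs, has order $\sqrt s\,(\log d/N)^{1-1/p}$.

**Corollary 3 (Support recovery).** *Suppose that Assumptions 1 and 2 hold in the finite-variance case, with $\boldsymbol\Sigma=\mathbf I$ and $M=0$. Let $\boldsymbol\theta^\star$ have a known number $s$ of nonzero entries, where $d\to\infty$ and $s\log d=o(N)$. Fix $\gamma$ and $\eta>0$. If every nonzero entry has magnitude at least*

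$$(1+\eta)\,\bar\tau\,\big(\sqrt{2\log d}+\sqrt{2\log s}\big)/\sqrt N,$$

*then a polynomial-time procedure recovers the support with probability tending to one.*

As $\eta,\gamma\to0$, this approaches the exact-recovery threshold of the sparse Gaussian sequence model [22]. The condition in [1] has order $\sqrt{s\log d/N}$.

## IV. Gaussianization over Networks

### A. Pooled objectives

Once the inputs and the scalar $\varsigma$ are shared, Algorithm 1 is local. Theorem 1 therefore covers any decentralized computation of an estimator defined by the pooled least-squares loss. It places no condition on $m$, on the graph, or on the local sample sizes, which may equal one.

For example, the estimator in Corollary 2 can be approximated by gradient tracking [1], [10]. For quadratic loss, the restricted convexity and smoothness conditions of those works depend only on $\mathbf X$, which Algorithm 1 leaves unchanged.

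### B. Arbitrary protocols

A protocol with quantization or local steps may use more than the pooled Gram matrix. For this case, each agent runs Algorithm 1 independently on its own data, with $n_i$ in place of $N$. It then multiplies its transformed dataset by a private Haar orthogonal matrix.

Let $\mathrm P_{\boldsymbol\tau}$ be the Gaussian linear model in which agent $i$ has noise level $\tau_i$.

**Theorem 2 (Arbitrary protocols).** *Let $L\ge\log(m/\delta)$. Suppose that each local dataset satisfies the conditions of Theorem 1 with this $L$ and noise bound $\bar\tau_i$. Suppose also that each agent's outliers depend only on its own data. Then every event $\mathcal A$ concerning the $m$ transformed datasets satisfies*

$$\mathrm P(\mathcal A)\le\delta+K\sup_{\tau_1\le\bar\tau_1,\dots,\tau_m\le\bar\tau_m}\mathrm P_{\boldsymbol\tau}(\mathcal A),\qquad K=e^{C_2mL}.\tag{2}$$

Any protocol can now be run on the transformed data, with its original graph, rounds, and message sizes. Without outliers, and for $\delta\le1/e$, we can take $\log K=C_2m\log(m/\delta)$.

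### C. Discussion of optimality

**Theorem 3 (Lower bound).** *Fix $m\ge1$, $\gamma\le10^{-3}$, $\delta\le1/20$, and $K$. Suppose that, for all large $n$, each agent has a randomized map from its $n$ samples to $n$ new samples, with shared randomness allowed. Suppose that the inequality in (2) holds with this $K$ for all events and all i.i.d. finite-variance models satisfying Assumptions 1 and 2 with $d=v=1$, $\theta^0=0$, and $M=0$. Then*

$$\log K\ge c\,\big(m+\log(1/\delta)\big)-C$$

*for absolute constants $c,C>0$. For $m=1$, events determined by the Gram matrix suffice.*

Thus the exponent in (1) must be linear in $L$. The contrast between the two settings is also real: the cost is independent of $m$ for pooled statistics, and at least exponential in $m$ for arbitrary events.

## V. Conclusion

With Gaussian covariates and a crude pilot, one randomized Huber step reduces a broad class of robust regression problems to the Gaussian linear model. The comparison is one-sided, its constants have not been optimized, and a logarithmic gap remains between Theorems 2 and 3.

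The near preservation of variance cannot extend to all sub-Gaussian covariates. Take $\mathbf x=\sqrt2\,b\,\mathbf g$ and $\varepsilon=\sqrt2\,b\,w$, with independent standard Gaussian $\mathbf g,w$ and $b\sim\mathrm{Bernoulli}(1/2)$. The noise variance is one, but the minimax squared error is asymptotic to $2d/N$ when $1\ll d\ll N$. Independent unit Gaussian noise with the same covariates gives $d/N$. Identifying the right comparison for such designs remains open.

## Appendix A
## Proof of Theorem 1

### A. Technical lemmas

Constants in this subsection are absolute. For a function $f$ on $\mathbb S^{n-1}$, let $\mathcal T_tf(\mathbf q)$ be its average over $\{\mathbf z\in\mathbb S^{n-1}:\langle\mathbf z,\mathbf q\rangle=t\}$. We use four published facts.

**(F1)** [23], [24]. On $\mathbb S^{n-1}$, $\mathrm{Ent}(g^2)\le\frac2{n-1}\mathrm E\|\nabla g\|^2$. A spherical harmonic $g$ of degree $k$ satisfies $\|g\|_{L^a}\le(a-1)^{k/2}\|g\|_{L^2}$ for $a\ge2$.

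**(F2)** [25]. On harmonics of degree $k$, the operator $\mathcal T_t$ is multiplication by $P_k(t)=\mathrm E(t+\mathrm i\sqrt{1-t^2}\,\xi)^k$. Here $\xi$ is one coordinate of a uniform point of $\mathbb S^{n-2}$.

**(F3)** [26, Theorem 1]. Let $\mathbf z_1,\dots,\mathbf z_K$ be jointly Gaussian standard vectors with covariance $\boldsymbol\Gamma\otimes\mathbf I$, where $\boldsymbol\Gamma\preceq\Lambda\mathbf I$. Then $\mathrm E\prod_i|\phi_i(\mathbf z_i)|\le\prod_i\|\phi_i\|_{L^\Lambda}$.

**(F4)** [27, Theorem 5.58]. Let $\mathbf q_1,\dots,\mathbf q_K$ be independent and uniform on $\mathbb S^{n-1}$, with $K\le n$. With probability at least $1-2e^{-cnt^2}$, all singular values of $[\mathbf q_1,\dots,\mathbf q_K]$ lie within $C\sqrt{K/n}+t$ of one.

**Lemma 1 (Spherical averages).** *Let $J\ge2$ be an integer with $Jt_0^2\le1/100$ and $J/n\le1/100$. Let $f>0$ have mean $\bar f$ on $\mathbb S^{n-1}$, and let $\log f$ be $\sqrt{J(n-1)}$-Lipschitz. There are $\mathbf c\in\mathbb R^n$ and a function $F\ge0$ with $\|\mathbf c\|\le\sqrt{eJn}\,\bar f$ and $\|F\|_{L^2}\le CJ\bar f$ such that*

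$$|\mathcal T_tf(\mathbf q)-\bar f-t\langle\mathbf c,\mathbf q\rangle|\le(t^2+4/n)F(\mathbf q)$$

*for almost every $\mathbf q$ and all $|t|\le t_0$.*

*Proof.* The entropy inequality in (F1) gives $\frac d{da}\log\|f\|_{L^a}\le J/2$. Hence $\|f\|_{L^a}\le e^{(a-1)J/2}\bar f$ for $a\ge1$.

Let $f_k$ be the component of $f$ of degree $k$. By (F1) and duality, $\|f_k\|_{L^2}\le(a-1)^{-k/2}\|f\|_{L^a}$ for $1<a\le2$. Taking $a=1+k/J$ gives

$$\|f_k\|_{L^2}\le(eJ/k)^{k/2}\bar f\qquad(1\le k\le J).$$

Writing $f_1(\mathbf q)=\langle\mathbf c,\mathbf q\rangle$ yields the bound on $\mathbf c$.

Put $\beta=t_0^2+(1-t_0^2)\xi^2$ and $b_k=(\mathrm E\beta^{k-2})^{1/2}$. For integers $l\ge1$ we have $\mathrm E\xi^{2l}\le(2l/n)^l$, so $\mathrm E\beta^l\le(t_0^2+2l/n)^l$. For $k\ge2$ and $|t|\le t_0$, (F2) and the Cauchy–Schwarz inequality give

$$|P_k(t)|\le\mathrm E\big[(t^2+\xi^2)\beta^{(k-2)/2}\big]\le(t^2+4/n)b_k .$$

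Set $F=\sum_{k\ge2}b_k|f_k|$. For $2\le k\le J$,

$$b_k\|f_k\|_{L^2}\le\frac{eJ\bar f}{k}\Big(\frac{eJt_0^2}{k}+\frac{2eJ}{n}\Big)^{(k-2)/2}\le eJ\bar f\,2^{2-k}.$$

For the remaining degrees, note that $\mathrm E(1-\beta)^{-2}\le C$, because $1-\beta=(1-t_0^2)(1-\xi^2)$ and $n\ge200$. Two applications of Cauchy–Schwarz give

$$\sum_{k>J}b_k\|f_k\|_{L^2}\le\|f\|_{L^2}\Big(\mathrm E\frac{\beta^{J-1}}{1-\beta}\Big)^{1/2}\le Ce^{J/2}\bar f\,(t_0^2+4J/n)^{(J-1)/2}\le C\bar f .$$

This proves the claim almost everywhere for each rational $t$. Continuity in $t$ gives it for all $t$ simultaneously. ∎

**Lemma 2 (Averages over mixed samples).** *Let $K\ge2$ be even, $n\ge CK$, and $1\le\alpha\le n/K$. Let $\mathbf Z\in\mathbb R^{n\times d}$ and $\mathbf x\in\mathbb R^d$ be standard Gaussian, and let $\mathrm E_{\mathbf q}$ denote the average over $\mathbf q\in\mathbb S^{n-1}$.*

*(a) If $0\le\phi\le\alpha^4$ and $\mathrm E\phi(\mathbf x)\le49$, then $\|\mathrm E_{\mathbf q}\phi(\mathbf Z^\top\mathbf q)\|_{L^K}\le C$.*

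*(b) If $|g|\le\alpha$, $\mathrm Eg(\mathbf x)^2\le7$, and $\mathbf e=\mathrm E(g(\mathbf x)\mathbf x)$, then*

$$\big\|\mathrm E_{\mathbf q}[g(\mathbf Z^\top\mathbf q)\mathbf q]-\mathbf Z\mathbf e/n\big\|_{L^K}\le C\sqrt K/n .$$

*Proof.* Take independent copies $\mathbf q_1,\dots,\mathbf q_K$ of $\mathbf q$. Write their Gram matrix as $\mathbf I+\mathbf D$, and put $\Lambda=1+\|\mathbf D\|$. Given these copies, the vectors $\mathbf Z^\top\mathbf q_i$ have covariance $(\mathbf I+\mathbf D)\otimes\mathbf I$. By (F4),

$$\mathrm E\|\mathbf D\|^{2K}\le(CK/n)^K,\qquad \mathrm P(\|\mathbf D\|>t)\le2e^{-cnt^2}\quad\text{for }C\sqrt{K/n}\le t\le1.\tag{3}$$

(a) By (F3), the $K$th moment in question is at most $\mathrm E\|\phi\|_{L^\Lambda}^K$. Moreover, $\|\phi\|_{L^\Lambda}\le49\alpha^{4\min(\|\mathbf D\|,1)}$. Put $l=\log(n/K)\ge\log\alpha$, and split according to whether $\|\mathbf D\|\le1/l$. The moment is at most

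$$49^K\big(e^{4K}+2e^{4Kl-cn/l^2}\big)\le C^K,$$

since $n=Ke^l$ and $l$ is large.

(b) The even part of $g$ contributes zero to the average, and its linear part contributes $\mathbf Z\mathbf e/n$. The vector to be bounded is therefore $\mathbf u=\mathrm E_{\mathbf q}[g_*(\mathbf Z^\top\mathbf q)\mathbf q]$, where

$$g_*(\mathbf x)=\tfrac12\big(g(\mathbf x)-g(-\mathbf x)\big)-\langle\mathbf e,\mathbf x\rangle .$$

Define $\phi(\mathbf x,z)=g_*(\mathbf x)z$ on $\mathbb R^{d+1}$. Its Hermite components $\phi_k$ vanish for $k<4$. Also $\|\phi\|_{L^2}\le\sqrt7$ and $\|\phi\|_{L^\Lambda}\le4\alpha\Lambda$.

Let $\mathbf w\in\mathbb R^n$ be an independent standard Gaussian vector, and put $\mathbf z_i=[\mathbf Z,\mathbf w]^\top\mathbf q_i$. Then

$$(K-1)!!\;\mathrm E\|\mathbf u\|^K=\mathrm E\langle\mathbf u,\mathbf w\rangle^K=\mathrm E\,\Psi(\mathbf D),\qquad \Psi(\mathbf D)=\mathrm E\Big[\prod_i\phi(\mathbf z_i)\,\Big|\,\mathbf D\Big].$$

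By Wick's formula for Hermite polynomials [28], $\mathrm E[\prod_i\phi_{k_i}(\mathbf z_i)\mid\mathbf D]$ is a homogeneous polynomial in $\mathbf D$ of degree $\sum_ik_i/2$, or zero if the sum is odd. For $\mathbf D\ne\mathbf 0$, the matrix $\mathbf I+\mathbf D/\|\mathbf D\|$ is a correlation matrix of norm at most two. Homogeneity and (F3) thus bound the absolute value of this polynomial by $\prod_i\|\mathbf D\|^{k_i/2}\|\phi_{k_i}\|_{L^2}$.

If $\|\mathbf D\|\le1/2$, (F3) also justifies expanding each factor in $L^2$. We obtain

$$|\Psi(\mathbf D)|\le\Big(\sum_{k\ge4}\|\mathbf D\|^{k/2}\|\phi_k\|_{L^2}\Big)^K\le(C\|\mathbf D\|^2)^K .$$

Otherwise, (F3) gives $|\Psi(\mathbf D)|\le(4\alpha\Lambda)^K$. By (3), Cauchy–Schwarz, and $\alpha\le n/K$,

$$\mathrm E|\Psi(\mathbf D)|\le(CK/n)^K+(C\alpha)^Ke^{-cn}\le(C'K/n)^K .$$

Dividing by $(K-1)!!\ge(K/e)^{K/2}$ finishes the proof. ∎

### B. Step 1: Clipped residuals

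From now on, constants may depend on $\gamma$. After scaling and whitening, we may assume that $v=1$ and $\boldsymbol\Sigma=\mathbf I$. Put

$$\mathbf h=\boldsymbol\theta^\star-\boldsymbol\theta^0,\qquad N_0=\gamma N,\qquad B=C_1L .$$

Then $\|\mathbf h\|\le1$ and $\alpha^2=N/B$. Choosing $C_1$ and then $C_2$ large makes $B$ and $N/B$ exceed any required constant. In particular, $8/\gamma\le\alpha\le\sqrt{N_0}$ and $M\le\gamma B$.

Until Step 4, we replace the adversary by *random contamination*. Independently for each $j\notin\mathcal P$, with probability $M/N$, the clean clipped residual is replaced by a uniform integer in $[-\alpha,\alpha]$. Call the result $r_j$. We claim that

$$|r_j|\le\alpha,\qquad \|\mathrm E(r_j^2\mid\mathbf x_j)\|_{L^2}\le7,\qquad \|\mathrm E(r_j\mathbf x_j)-\mathbf h\|\le4/\alpha,\tag{4}$$

$$\|\mathbf h\|^2-\gamma\le\mathrm Er_j^2\le\mathrm E\,2\ell_\alpha(\varepsilon_j)+\|\mathbf h\|^2+2\gamma .\tag{5}$$

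To verify these, write $z=\langle\mathbf x_j,\mathbf h\rangle$ and $u=\varepsilon_j+z$. We have $\psi_\alpha^2\le2\ell_\alpha$ and $|u-\psi_\alpha(u)|\le\ell_\alpha(u)/\alpha$. Since $\psi_\alpha$ is 1-Lipschitz,

$$\ell_\alpha(u)\le\ell_\alpha(\varepsilon_j)+z\psi_\alpha(\varepsilon_j)+z^2/2\le2\ell_\alpha(\varepsilon_j)+z^2 .$$

Hence $\|\mathrm E(\ell_\alpha(u)\mid\mathbf x_j)\|_{L^2}\le3$. As $\mathrm E(u\mathbf x_j)=\mathbf h$, the clean residual satisfies (4) with constants 6 and 3.

Assumption 1 also gives $|\mathrm Ez\psi_\alpha(\varepsilon_j)|\le1/(2\alpha)$. This yields the upper bound in (5) for the clean residual, with $1/\alpha$ in place of $2\gamma$. Contamination adds at most $M\alpha^2/N\le\gamma$ to the conditional second moment, and changes $\mathrm E(r_j\mathbf x_j)$ by at most $1/\alpha$. Finally, $\mathrm Er_j^2\ge\|\mathrm E(r_j\mathbf x_j)\|^2\ge\|\mathbf h\|^2-8/\alpha$. This proves the claim.

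The comparison residuals $r_j'=\psi_\alpha(\langle\mathbf x_j,\mathbf h\rangle)$ also satisfy (4), and $\mathrm Er_j'^2\le\|\mathbf h\|^2$. Define

$$\mu=\sum_{j\notin\mathcal P}\mathrm Er_j^2,\qquad \mathcal I=[\mu+6N_0,\ \mu+18N_0].$$

Fix $S\in\mathcal I$. By (5), $S\le4N$ and

$$\tau_S^2:=S/N-(1-\gamma)^2\|\mathbf h\|^2\in[5\gamma,\ \sigma^2+21\gamma].$$

A *hybrid* is a random vector in $\mathbb R^N$ built as follows. Each entry outside $\mathcal P$ is either $r_j$ or $r_j'$, according to a fixed choice. Let $T$ be the sum of the squares of these entries. The block on $\mathcal P$ is $\sqrt{(S-T)_+}\,\mathbf U$, where $\mathbf U$ is an independent uniform unit vector.

Write $\mathbf r^S$ for the hybrid that uses every $r_j$, and $\mathbf r'$ for the one that uses every $r_j'$. Every hybrid has $\mathrm ET\le\mu+N_0$, and Bernstein's inequality gives

$$\mathrm P(|T-\mathrm ET|>N_0)\le2e^{-\gamma^2B/15}.\tag{6}$$

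Now fix the set $\mathcal A$. Let $a(\mathbf X,\mathbf r)$ be the probability, over $\mathbf w'$, that the output formed from $(\mathbf X,\mathbf r)$ has its Gram matrix in $\mathcal A$. This function is continuous in $\mathbf r$, and $a(\mathbf O\mathbf X,\mathbf O\mathbf r)=a(\mathbf X,\mathbf r)$ for orthogonal $\mathbf O$. With $\mathbf w$ standard Gaussian and independent of $\mathbf X$, define

$$\mathbf r^{\rm G}=(1-\gamma)\mathbf X\mathbf h+\tau_S\mathbf w,\qquad \bar a_S(\mathbf X)=\mathrm E[a(\mathbf X,\mathbf r^{\rm G})\mid\mathbf X].$$

The output formed from $\mathbf r^{\rm G}$ follows the Gaussian linear model. Therefore

$$\mathrm E\,\bar a_S(\mathbf X)=\mathrm P_{\tau(S)}(\mathbf G\in\mathcal A),\qquad \tau(S)^2=\frac{\tau_S^2+\gamma}{(1-\gamma)^2}\le\sigma^2+32\gamma .\tag{7}$$

Let $\rho_S(\mathbf X,\mathbf r)$ be the distance from $\mathbf r$ to the closed set $\{\mathbf z:a(\mathbf X,\mathbf z)\le2\bar a_S(\mathbf X)\}$. It is 1-Lipschitz in $\mathbf r$ and invariant under simultaneous rotation of its arguments. By Markov's inequality, this set contains $\mathbf r^{\rm G}$ with conditional probability at least $1/2$. Gaussian isoperimetry then gives

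$$\mathrm P\big(\rho_S(\mathbf X,\mathbf r^{\rm G})>\tau_S\sqrt{2B}\big)\le e^{-B}.\tag{8}$$

### C. Step 2: The linear hybrid

We show that the hybrid $\mathbf r'$ satisfies

$$\mathrm P\big(T\le S,\ \rho_S(\mathbf X,\mathbf r')>C\sqrt B\big)\le Ce^{-B}.\tag{9}$$

Write $\mathbf h=\|\mathbf h\|\mathbf e$ for a unit vector $\mathbf e$, and put $\mathbf g=\mathbf X\mathbf e$ and $\hat{\mathbf g}=\mathbf g/\|\mathbf g\|$. The pair $(\mathbf r',T)$ depends on $\mathbf X$ only through $\mathbf g$. Given $\mathbf g$, the law of $\mathbf X$ is invariant under orthogonal maps that fix $\mathbf g$. In (9), we may therefore apply a uniformly random such map to $\mathbf r'$. On $\{T\le S\}$, the result is

$$\zeta\hat{\mathbf g}+\sqrt{S-\zeta^2}\;\mathbf V,\qquad \zeta=\langle\mathbf r',\hat{\mathbf g}\rangle,\tag{10}$$

where, given $(\mathbf X,\mathbf r')$, the vector $\mathbf V$ is uniform on the unit sphere of $\mathbf g^\perp$.

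We have

$$\langle\mathbf r',\mathbf g\rangle=\sum_{j\notin\mathcal P}r_j'g_j+\sqrt{S-T}\,\langle\mathbf U,\mathbf g_{\mathcal P}\rangle .$$

The summands have means $\|\mathbf h\|+O(1/\alpha)$ and absolute values at most $g_j^2$. The last inner product is standard normal. By Bernstein's inequality and Gaussian concentration, outside an event of probability $Ce^{-B}$ we have $\|\mathbf g\|=\sqrt N+O(\sqrt B)$ and

$$\zeta=(1-\gamma)\|\mathbf h\|\sqrt N+O(\sqrt B),\qquad \sqrt{S-\zeta^2}=\tau_S\sqrt N+O(\sqrt B).$$

The second estimate follows from the first, the definition of $\tau_S$, and $\tau_S^2\ge5\gamma$.

Realize the noise in $\mathbf r^{\rm G}$ as $\mathbf w=\zeta_1\hat{\mathbf g}+\zeta_2\mathbf V$, with independent $\zeta_1\sim\mathcal N(0,1)$ and $\zeta_2\sim\chi_{N-1}$. The two coordinates of $\mathbf r^{\rm G}$ along $\hat{\mathbf g}$ and $\mathbf V$ satisfy the same two estimates, outside an event of probability $Ce^{-B}$. Thus $\mathbf r^{\rm G}$ is within $C\sqrt B$ of (10), and (8) implies (9).

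### D. Step 3: Replacing one residual at a time

We show that, for a sufficiently large constant $A$, the hybrid $\mathbf r^S$ satisfies

$$\mathrm P\big(T\le\mu+N_0,\ \rho_S(\mathbf X,\mathbf r^S)\ge A\sqrt B\big)\le Ce^{-cB}.\tag{11}$$

Put $\lambda=\kappa\sqrt B$. We will choose $A\ge1$ first, then $\kappa\le1/A$ small, and then $B$ large enough that $\lambda\ge1$. The constants $C$ in this step do not depend on $A$ or $\kappa$. Define

$$f(\mathbf X,\mathbf r)=\exp\big(\lambda\min\{\rho_S(\mathbf X,\mathbf r),A\sqrt B\}\big),\qquad 1\le f\le e^{\kappa AB}\le e^B .$$

Let $\chi$ equal one on $(-\infty,\mu+3N_0]$, equal zero on $[\mu+4N_0,\infty)$, and be linear in between. The *value* of a hybrid is $\mathrm E[\chi(T)f]$. By (9), the value of $\mathbf r'$ is at most $Ce^{C\kappa B}$.

Consider two hybrids whose choices differ only at $j$. Let $H$ be the value of the one using $r_j$, and $H'$ the value of the one using $r_j'$. Let $\nu(\cdot\mid\mathbf x)$ and $\nu'(\cdot\mid\mathbf x)$ be the conditional laws of these two residuals given $\mathbf x_j=\mathbf x$.

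*a) Mixing with the pool:* Condition on all covariates and residuals outside $\mathcal P\cup\{j\}$. Let $T_-$ be the sum of squares of those residuals, and suppose that $\chi(T_-)>0$. Then

$$R^2:=S-T_-\in[2N_0,4N].$$

Put $n=N_0+1$, and let $\mathbf Z\in\mathbb R^{n\times d}$ contain the remaining covariates. For $\mathbf q\in\mathbb S^{n-1}$, let $f_{\mathbf Z}(\mathbf q)$ be the value of $f$ when the remaining residuals equal $R\mathbf q$. Invariance gives $f_{\mathbf O\mathbf Z}(\mathbf O\mathbf q)=f_{\mathbf Z}(\mathbf q)$.

When residual $j$ equals $r$, averaging $f$ over $\mathbf U$ gives $\mathcal T_{r/R}f_{\mathbf Z}$ evaluated at the coordinate vector of $j$. Since $\mathbf O\mathbf Z$ has the law of $\mathbf Z$, this coordinate vector can be replaced by a uniform $\mathbf q$. The conditional expectation of $f$ under $\nu$ is therefore

$$I_\nu=\mathrm E_{\mathbf Z}\,\mathrm E_{\mathbf q}\int\mathcal T_{r/R}f_{\mathbf Z}(\mathbf q)\;\nu(dr\mid\mathbf Z^\top\mathbf q).$$

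*b) Expansion:* The function $\log f_{\mathbf Z}$ is $\lambda R$-Lipschitz. Apply Lemma 1 with $J=\lceil4\lambda^2/\gamma\rceil$ and $t_0=\alpha/R$. Its conditions hold for small $\kappa$, since $Jt_0^2$ and $J/n$ are at most $C\kappa^2$. It gives a vector $\mathbf c_{\mathbf Z}$ with $\|\mathbf c_{\mathbf Z}\|/R\le C\lambda\bar f_{\mathbf Z}$.

Let $g_\nu(\mathbf x)$ and $s_\nu(\mathbf x)$ be the first and second moments of $\nu(\cdot\mid\mathbf x)$. Put

$$\mathbf b_\nu=\mathrm E_{\mathbf q}[g_\nu(\mathbf Z^\top\mathbf q)\mathbf q],\qquad V_\nu=\big(\mathrm E_{\mathbf q}\,s_\nu(\mathbf Z^\top\mathbf q)^2\big)^{1/2}.$$

Lemma 1 and Cauchy–Schwarz in $\mathbf q$ give

$$\Big|I_\nu-\mathrm E\bar f_{\mathbf Z}-\frac1R\mathrm E\langle\mathbf c_{\mathbf Z},\mathbf b_\nu\rangle\Big|\le\frac{C\lambda^2}{N}\,\mathrm E\big[\bar f_{\mathbf Z}(1+V_\nu)\big].\tag{12}$$

The same holds for $\nu'$, with the same $\bar f_{\mathbf Z}$ and $\mathbf c_{\mathbf Z}$.

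*c) Averaging over the covariates:* Let $K=2\lceil B/2\rceil$. Since $1\le\bar f_{\mathbf Z}\le e^K$, Hölder's inequality shows that every $W\ge0$ satisfies

$$\mathrm E(\bar f_{\mathbf Z}W)\le e\,\|W\|_{L^K}\,\mathrm E\bar f_{\mathbf Z}.\tag{13}$$

For large $N/B$, we have $n\ge CK$ and $\alpha\le n/K$. By (4), Lemma 2 applies to $s_\nu^2$ and $g_\nu$, and likewise to $s_{\nu'}^2$ and $g_{\nu'}$. Also $\|\mathbf Z\mathbf u\|_{L^K}\le C\sqrt n\,\|\mathbf u\|$ for fixed $\mathbf u$. We conclude that

$$\|V_\nu\|_{L^K}+\|V_{\nu'}\|_{L^K}\le C,\qquad \|\mathbf b_{\nu'}\|_{L^K}\le\frac C{\sqrt N},$$

$$\|\mathbf b_\nu-\mathbf b_{\nu'}\|_{L^K}\le\frac C{\alpha\sqrt n}+\frac{C\sqrt K}{n}\le\frac{C\sqrt B}{N}.$$

Substituting into (12) and using (13),

$$|I_\nu-I_{\nu'}|\le\frac{C\kappa B}{N}\mathrm E\bar f_{\mathbf Z},\qquad |I_{\nu'}-\mathrm E\bar f_{\mathbf Z}|\le C\sqrt{\frac BN}\,\mathrm E\bar f_{\mathbf Z}\le\frac12\mathrm E\bar f_{\mathbf Z}.$$

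Hence $I_\nu\le(1+C\kappa B/N)I_{\nu'}$.

*d) Summing the replacements:* Since $\chi$ is nonincreasing, $H\le\mathrm E[\chi(T_-)I_\nu]$. Since $r_j'^2\le N_0$,

$$0\le\chi(T_-)-\chi(T_-+r_j'^2)\le\frac{r_j'^2}{N_0}\,\mathbf 1\{T_->\mu+2N_0\}.$$

The two factors on the right are independent. Using (6), we obtain

$$H\le\Big(1+\frac{C\kappa B}{N}\Big)\Big(H'+\frac CN e^{\kappa AB-\gamma^2B/15}\Big).$$

At most $N$ replacements lead from $\mathbf r'$ to $\mathbf r^S$. The probability in (11) is at most $e^{-\kappa AB}$ times the value of $\mathbf r^S$, and hence at most

$$Ce^{(C-A)\kappa B}+Ce^{C\kappa B-\gamma^2B/15}.$$

Choosing $A$ large and then $\kappa$ small proves (11), uniformly in $S\in\mathcal I$.

### E. Step 4: Completion of the proof

*a) The random pool:* Let $\mathbf r$ consist of the randomly contaminated residuals and the actual pool of Algorithm 1. Now let $S=\|\mathbf r\|^2$ be random. Given $S$ and everything outside the pool, the direction of the pool is uniform, so $\mathbf r$ has the form $\mathbf r^S$.

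The pool energy $\varsigma^2\sum_{j\in\mathcal P}w_j^2$ is independent of the data. It lies in $[7N_0,17N_0]$ with probability at least $1-2e^{-cN}$. Its density is at most

$$\mathrm E\frac1{8\chi^2_{N_0}}=\frac1{8(N_0-2)}\le\frac2{|\mathcal I|}.\tag{14}$$

Call $(\mathbf X,\mathbf r)$ *bad* if $S\notin\mathcal I$ or $\rho_S(\mathbf X,\mathbf r)\ge A\sqrt B$. Integrating (11) over $\mathcal I$ using (14), and applying (6), shows that this has probability at most $Ce^{-cB}$.

*b) The adversary:* Round each corrupted clipped residual toward zero to an integer. This moves the residual vector by at most $\sqrt M$.

A *pattern* is a set of at most $M$ indices outside $\mathcal P$, together with integer values in $[-\alpha,\alpha]$. For $M\ge1$, random contamination produces any given pattern with probability at least

$$\Big(\frac{M}{3\alpha N}\Big)^Me^{-2M}\ge e^{-4L},$$

where we used $\alpha\le N/M$. It does so independently of the data and the pool. A union bound over patterns thus shows that the adversary's rounded vector is bad with probability at most $Ce^{4L-cB}$. This is at most $e^{-2L}$ for large $C_1$. The same bound holds when $M=0$.

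*c) The added noise:* Suppose that $\|\mathbf r-\mathbf z\|=t\sqrt\gamma$. Under $\mathcal N(\mathbf r,\gamma\mathbf I)$, the log-likelihood ratio to $\mathcal N(\mathbf z,\gamma\mathbf I)$ has law $\mathcal N(t^2/2,t^2)$. Therefore

$$a(\mathbf X,\mathbf r)\le e^{-2L}+e^{t^2/2+2t\sqrt L}\,a(\mathbf X,\mathbf z).$$

Let $S$ be the squared norm of the rounded vector. If that vector is not bad, the actual residual vector is within $A\sqrt B+\sqrt M\le C\sqrt L$ of some $\mathbf z$ with $a(\mathbf X,\mathbf z)\le2\bar a_S(\mathbf X)$. The bound (14) still applies to the density of $S$ given the observed data. Consequently,

$$\mathrm P\big(\mathbf G(\mathbf X,\tilde{\mathbf y})\in\mathcal A\big)\le2e^{-2L}+\frac{4e^{CL}}{|\mathcal I|}\int_{\mathcal I}\mathrm E\,\bar a_S(\mathbf X)\,dS .$$

Let $\pi$ be the law of $\tau(S)$ for $S$ uniform on $\mathcal I$. It does not depend on $\mathcal A$. Since $L\ge1$, (7) gives (1). ∎

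## Appendix B
## Proofs of the Remaining Results

### A. Proof of Corollary 1

Integrating over level sets extends (1) to functions of the Gram matrix with values in $[0,1]$. The conditional law of a Haar-rotated dataset depends only on its Gram matrix, and rotation preserves every $\mathrm P_\tau$. Apply (1) to the conditional error probability of the procedure. ∎

### B. Proof of Corollary 2

Work under $\mathrm P_\tau$ with $\tau\le\bar\tau$, and put $\boldsymbol\Delta=\hat{\boldsymbol\theta}-\boldsymbol\theta^\star$. First-order optimality gives $\|\mathbf X\boldsymbol\Delta\|^2\le\langle\mathbf X^\top\boldsymbol\varepsilon,\boldsymbol\Delta\rangle$.

The vector $\boldsymbol\Delta$ lies in the descent cone of the $\ell_1$-norm at $\boldsymbol\theta^\star$. This cone has Gaussian width at most $\sqrt{2s\log(ed/s)}$ [29]. Put $t=\sqrt{2(C_2+3)L}$. By Gordon's inequality [29] and Gaussian concentration, with probability at least $1-3e^{-t^2/2}$,

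$$\|\mathbf X\boldsymbol\Delta\|\ge(\sqrt{N-1}-\omega)\|\boldsymbol\Delta\|,\qquad \langle\mathbf X^\top\boldsymbol\varepsilon,\boldsymbol\Delta\rangle\le\omega\|\boldsymbol\varepsilon\|\|\boldsymbol\Delta\|,\qquad \|\boldsymbol\varepsilon\|\le\tau(\sqrt N+t).$$

These inequalities give the stated bound for every minimizer. The set of minimizers depends only on the Gram matrix, and $3e^{-t^2/2}\le e^{-(C_2+1)L}$. Theorem 1 completes the proof. ∎

### C. Proof of Corollary 3

We use a two-stage procedure in the manner of [4], and analyze it under $\mathrm P_\tau$ with $\tau\le\bar\tau$. By [4, Proposition 2.1], square-root SLOPE on a suitable $o(N)$ samples gives $\mathbf b$ with $\|\mathbf b-\boldsymbol\theta^\star\|=o(\tau)$, with probability tending to one.

On the remaining $N'$ samples, form $\mathbf z=\mathbf b+\mathbf X^\top(\mathbf y-\mathbf X\mathbf b)/N'$. Then

$$\mathbf z-\boldsymbol\theta^\star=(\mathbf X^\top\mathbf X/N'-\mathbf I)(\boldsymbol\theta^\star-\mathbf b)+\mathbf X^\top\boldsymbol\varepsilon/N'.$$

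By Bernstein's inequality, the first term has maximum entry $o(\tau\sqrt{\log d/N})$ in probability. The second equals $\|\boldsymbol\varepsilon\|\mathbf g/N'$ for a standard Gaussian $\mathbf g$, and $\|\boldsymbol\varepsilon\|/(\tau\sqrt N)\to1$.

With probability tending to one, $|g_k|$ is at most $\sqrt{2\log s}+o(\sqrt{\log d})$ on the support, and at most $(1+o(1))\sqrt{2\log d}$ off it. Selecting the $s$ largest $|z_k|$ therefore succeeds, uniformly in $\tau\le\bar\tau$. Apply Corollary 1 with $L\to\infty$ sufficiently slowly. ∎

### D. Proof of Theorem 2

Let $P_i$ be the law of agent $i$'s rotated output, and let $Q_i$ be its Gaussian mixture from Theorem 1. As in Corollary 1, $P_i(\mathcal A)\le e^{-L}+e^{C_2L}Q_i(\mathcal A)$ for every $\mathcal A$. Hence the measure $P_i'=\min(P_i,e^{C_2L}Q_i)$ has mass at least $1-e^{-L}$.

The outputs of the agents are independent. The product $\bigotimes_iP_i'$ has mass at least $1-me^{-L}\ge1-\delta$. It is dominated by both $\bigotimes_iP_i$ and $e^{C_2mL}\bigotimes_iQ_i$, which proves (2). ∎

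### E. Proof of Theorem 3

Let $x\sim\mathcal N(0,1)$ and $p_0=\mathrm P(|x|>2)\approx0.0455$. Put

$$y=\xi\,\mathrm{sign}(x)\,\mathbf 1\{|x|>2\},$$

where $\xi\in\{-1,1\}$ is independent of $x$ and has mean $\pm b/\sqrt{p_0n}$ for a fixed $b>0$. Then $\theta^\star=\mathrm E(xy)$ has the sign of this mean, and $|\theta^\star|\ge2b\sqrt{p_0/n}$. The assumptions hold with $v=1$ and $\sigma^2=p_0$. Since $\gamma\le10^{-3}$, we have $\bar\tau_i^2\le2p_0$.

From its original data, an agent's best test for the sign of $\theta^\star$ is a majority vote among the observed values of $\xi$. By the central limit theorem, its error probability, averaged over the two signs, tends to $\Phi(-b)$. No randomized local map can lower this.

Let each agent instead guess the sign of $\sum_jx_jy_j$ computed from its output. Under $\mathrm P_{\boldsymbol\tau}$, these guesses are independent, and each is wrong with probability at most $\Phi(-\sqrt2\,b)+o(1)$. We apply (2) under both signs, average, and let $n\to\infty$.

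First choose $b$ with $\Phi(-b)=2\delta$, and consider the event that agent 1 errs. We obtain $\delta\le K\Phi(-\sqrt2\,b)\le Ke^{-b^2}$. Since $\Phi(-b)\ge ce^{-2b^2/3}$, this gives $K\ge c\delta^{-1/2}$.

Next choose $b=1$, and consider the event that at least $m/10$ agents err. The expected fraction of errors is at least $\Phi(-1)>0.158$ in the limit, so this event has probability at least $0.058$. Under $\mathrm P_{\boldsymbol\tau}$ it has probability at most $e^{-cm}$, by Hoeffding's inequality and $\Phi(-\sqrt2)<0.08$. Thus $K\ge0.008\,e^{cm}$.

Averaging the logarithms of the two bounds proves the theorem. ∎
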